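# Online Set Learning with Changing Targets: A Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online set learning from precision and recall feedback when the hidden target set may change in every round. The learner predicts a set and then observes one random item, drawn either from its prediction or from the current target. For a fixed target, Cohen, Mansour, Moran and Shao showed that learnability is equivalent to finite VC dimension.

We determine the optimal dependence of the regret on the horizon $T$ for every hypothesis class, up to logarithmic factors. Neither the VC dimension nor the Littlestone dimension characterizes learnability. A class is learnable exactly when it has finite *tree dimension*, meaning that it does not realize the branches of arbitrarily deep binary trees. For every class with at least two hypotheses, the regret is $\widetilde\Theta(\sqrt T)$ if the Littlestone dimension is finite, $\widetilde\Theta(T^{2/3})$ if it is infinite but the tree dimension is finite, and $\Theta(T)$ otherwise. Thus unions of $k$ intervals are learnable against arbitrary targets, while halfplanes are not. If each round supplies both types of feedback, every learnable class has regret $\widetilde O(\sqrt T)$. We also give the corresponding classification for i.i.d. targets.

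## 1 Introduction

We consider a learner that repeatedly predicts a set of items and is scored against a hidden target set. The score is the average of *precision*, the share of the prediction that lies in the target, and *recall*, the share of the target that lies in the prediction. After each round the learner observes either a random predicted item with its label, or a random item of the target.

Cohen, Mansour, Moran and Shao (2026) introduced this model with one target that never changes. They proved that a class of VC dimension $d$ admits agnostic regret $\widetilde O(d^{1/4}T^{3/4})$, and that finite VC dimension is necessary. They asked whether the rate can be improved to $\sqrt{dT}$, and what happens when there are many users, each with a different target.

In this paper every round has its own target. For example, a shop may choose a display for each arriving customer without knowing who that customer is. It sees one reaction and never meets the customer again. Its goal is to do as well as the best fixed display in a class $\mathcal H$.

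The fixed-target algorithm estimates the size of the target and uses it to convert recall into precision. With changing targets there is no single size to estimate. Two difficulties result. Precision becomes a bandit signal over an unbounded number of items, and recall becomes an adversarial prediction problem.

**Our Contributions.** Our main result is the following classification of minimax regret, tight in $T$ up to logarithmic factors. Here $L$, $\tau$ and $d$ are the Littlestone, tree and VC dimensions. *Single* feedback is the protocol above, and *paired* feedback supplies both observations in each round.

| Targets, feedback | $L<\infty$ | $L=\infty,\ \tau<\infty$ | $\tau=\infty,\ d<\infty$ | $d=\infty$ |
|---|:-:|:-:|:-:|:-:|
| arbitrary, single | $\sqrt T$ | $T^{2/3}$ | $T$ | $T$ |
| arbitrary, paired | $\sqrt T$ | $\sqrt T$ | $T$ | $T$ |
| i.i.d., single | $\sqrt T$ | $T^{2/3}$ | $T^{2/3}$ | $T$ |
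| i.i.d., paired | $\sqrt T$ | $\sqrt T$ | $\sqrt T$ | $T$ |

*Table 1. Minimax regret of a class with at least two hypotheses.*

In particular:

- Learnability against arbitrary targets is equivalent to finite tree dimension. This condition is strictly weaker than finite Littlestone dimension and strictly stronger than finite VC dimension. Revealing the whole target after each round would make no additional class learnable.
- Single and paired feedback are equivalent up to a logarithmic factor for a fixed target. They have different polynomial rates once the target varies, already for thresholds and i.i.d. targets.
- Against $K$ arbitrary set-valued experts, paired feedback allows regret $O(\sqrt{T\log K})$, the usual full-information rate. The bound does not depend on the number of items or the sizes of the sets. It applies to every finite class of set-valued functions with adversarially chosen users.
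- As a special case, the fixed-target agnostic regret is $\widetilde O(\sqrt{dT})$.

**Related Work.** The closest works are Cohen et al. (2026) and the PAC model of Cohen et al. (2024). The latter has user-dependent targets and recall feedback only, and additive agnostic guarantees are impossible there. Raman et al. (2024) and Pour et al. (2026) study online problems in which many labels are correct but the learner predicts one. Srinivas (2025) studies the tradeoff between coverage and length of online prediction intervals. The exponents $1/2$, $2/3$ and $1$ also appear in the classification of finite partial monitoring games (Bartók et al., 2014). That theorem concerns one finite game, whereas our rates hold uniformly over all finite sets of items.

Our algorithms use exponential weights with importance weighting (Auer et al., 2002) and the level-set rounding behind the Lovász extension (Lovász, 1983; Hazan and Kale, 2012). One update resembles implicit exploration (Neu, 2015). The other is chosen by a minimax argument, as in exploration by optimization (Lattimore and Szepesvári, 2020). Indexing experts by mistake times is due to Ben-David et al. (2009). Classes of VC dimension one have a known tree representation (Ben-David, 2015). Other borrowed ideas are credited where they are used.

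## 2 Model

Let $\mathcal H\subseteq 2^{\mathcal X}$ have at least two members. The learner knows the horizon $T\ge2$ and a finite available set $X\subseteq\mathcal X$. Write $\mathcal H_{|X}=\{h\cap X:h\in\mathcal H\}$.

In round $t$ there is a hidden target $S_t\subseteq X$, and the learner predicts any set $N_t\subseteq X$. The reward of a set $N$ is
$$
g_t(N)=\frac{r_t(N)+p_t(N)}2,\qquad r_t(N)=\frac{|N\cap S_t|}{|S_t|},\qquad p_t(N)=\frac{|N\cap S_t|}{|N|}.
$$
As in Cohen et al. (2026), recall and precision equal $1$ when their denominators vanish. There are two kinds of feedback.

- **Recall feedback** is an item $u_t\sim\mathrm{Unif}(S_t)$.
- **Precision feedback** is an item $v_t\sim\mathrm{Unif}(N_t)$ with the label $\mathbf 1(v_t\in S_t)$.

Sampling from an empty set returns a null symbol $\bot$. Under *single* feedback, a fair coin decides which kind is observed. Under *paired* feedback, both are drawn independently and observed.

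Targets are *arbitrary* if they form any sequence fixed before play. They are *i.i.d.* if they are drawn independently from an unknown distribution on $2^X$. A fixed target is a special case of both. In each of the four settings, the minimax regret is
$$
\mathcal R_T(\mathcal H)=\sup_X\ \inf_{\text{learner}}\ \sup_{\text{targets}}\ \max_{h\in\mathcal H_{|X}}\ \mathbb E\sum_{t=1}^T\big(g_t(h)-g_t(N_t)\big).
$$
For arbitrary targets we also bound the random quantity $\mathrm{Reg}_T=\max_h\sum_t(g_t(h)-g_t(N_t))$.

**Definition 1 (Learnability).** The class $\mathcal H$ is *learnable* if $\mathcal R_T(\mathcal H)=o(T)$.

We ask:

> **Which classes are learnable when the target changes, and at what rate?**

Let $d$ and $L$ be the VC and Littlestone dimensions of $\mathcal H$. Its *threshold dimension* $\theta$ is the supremum of those $k$ for which there are items $x_1,\dots,x_k$ and members $h_1,\dots,h_k$ with $x_a\in h_b\iff a\le b$. It is known that $\theta<\infty$ if and only if $L<\infty$ (Shelah, 1978; see Alon et al., 2019).

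**Definition 2 (Tree dimension).** The class $\mathcal H$ *contains a tree of depth $k$* if there are items $x_\omega$, indexed by the nonempty binary strings of length at most $k$, and hypotheses $h_\sigma\in\mathcal H$, indexed by $\sigma\in\{0,1\}^k$, such that
$$
x_\omega\in h_\sigma\iff \omega\text{ is a prefix of }\sigma .
$$
The *tree dimension* $\tau$ is the supremum of such $k\ge0$.

The items $x_\omega$ are necessarily distinct. A Littlestone tree constrains each hypothesis only along its own branch. Here the hypothesis must also exclude every item off that branch.

**Proposition 1.**

1. We have $\tau\le L$ and $d\le 2^{\tau+2}$.
2. For each $k\ge1$, unions of $k$ intervals in $\mathbb R$ have $\tau<\infty$ and $L=\infty$.
3. Halfplanes and axis-parallel rectangles in $\mathbb R^2$ have $\tau=\infty$. So does a class of VC dimension one.

**Theorem 1 (Classification).** *For every class $\mathcal H$ with at least two members, $\mathcal R_T(\mathcal H)$ has the order given in Table 1, up to a factor $O(\log T)$ and constants depending on $\mathcal H$. In particular, $\mathcal H$ is learnable against arbitrary targets if and only if $\tau<\infty$.*

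Section 3 treats finitely many experts, and Section 4 reduces general classes to that case. Proofs omitted from these sections are in the appendix.

## 3 Finitely Many Experts

In this section the learner sees sets $A_{t,1},\dots,A_{t,K}\subseteq X$ before predicting in round $t$. These sets, the target, and even the revealed available set may depend on all earlier rounds.

**Theorem 2.** *Let $\delta\in(0,1)$ and $\ell=\ln(3K/\delta)$. There are learners for which, with probability at least $1-\delta$, the regret $\max_i\sum_t(g_t(A_{t,i})-g_t(N_t))$ is*

1. *$O(\sqrt{T\ell})$ under paired feedback;*
2. *$O(T^{2/3}\ell^{1/3})$ under single feedback;*
3. *$O(\sqrt{\theta T\ell\log T})$ under single feedback, if in each round the family $\{A_{t,i}\}_i$ has threshold dimension at most a known $\theta\ge1$.*

For the multi-user problem, let a user $z_t$ be revealed in round $t$ and take $A_{t,i}=f_i(z_t)$. The theorem then competes with any $K$ set-valued functions $f_1,\dots,f_K$.

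### 3.1 Pruning and Linearization

We drop $t$ when discussing one round. For a function $w$ on $X$, write $w(B)=\sum_{x\in B}w(x)$. Let $q(x)=1/|S|$ for $x\in S$ and $q(x)=0$ otherwise. Define the *advantage*
$$
D(N)=q(N)+p(N)-1=2\big(g(N)-g(\emptyset)\big)\in[-1,1].
$$
This identity also holds when $S=\emptyset$, so regret in $D$ is always twice regret in $g$. For a distribution $P$ on sets, put $D(P)=\mathbb E_{N\sim P}D(N)$.

The first lemma shows that the cost of omitting items is controlled by their recall alone, provided we may sometimes predict $\emptyset$.

**Lemma 1 (Pruning).** *For every target and all $h,N\subseteq X$ with $h\neq\emptyset$,*
$$
D(h)\le\frac{|N\cap h|}{|h|}\,D(N)+2q(h\setminus N)+\frac{|N\setminus h|}{|h|}.
$$

The second lemma lets us combine sets of different sizes. We identify $X$ with $[n]=\{1,\dots,n\}$ in an arbitrary order and write $q_j=q(j)$.

**Lemma 2 (Linearization).**

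1. *Let $\mu_1\ge\dots\ge\mu_n\ge\mu_{n+1}=0$ have sum at most $1$. Let $P_\mu$ predict $[j]$ with probability $j(\mu_j-\mu_{j+1})$, and $\emptyset$ otherwise. Then the precision item equals $j$ with probability $\mu_j$, and for every $w$,*
$$\mathbb E_{N\sim P_\mu}w(N)=\sum_j\mu_j\big(jw_j+w([j-1])\big).$$
2. *Let $A\subseteq[n]$, and let $0\le m_j\le1/|A|$ for $j\in A$. Put $b_j=jm_j$ if $m_j=1/|A|$, and $b_j=2$ otherwise. For every target,*
$$D(A)\le\sum_{j\in A}\Big[b_jq_j+m_j\big(q(A\cap[j-1])-\mathbf 1(j\notin S)\big)\Big].$$

### 3.2 The Algorithm for Paired Feedback

Both of our algorithms keep a distribution $\rho$ on the experts, initially uniform. They draw the prediction from a distribution $P$, multiply each $\rho_i$ by a feedback-dependent factor $Z_i>0$, and renormalize.

**Lemma 3.** *Let $\lambda>0$. Suppose that in every round, conditionally on the past, the advice and the target,*
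$$
\mathbb E[1/Z_i]\le1-\lambda\big(D(A_i)-\kappa\big)\ \text{ for all } i,\qquad
\mathbb E\sum_i\rho_iZ_i\le1+\lambda\big(D(P)+\kappa\big).
$$
*Then, with probability at least $1-\delta$, the regret in $D$ is at most $2\kappa T+2\ell/\lambda+\sqrt{2T\ell}$.*

Algorithm 1 orders the items so that the experts' linear bounds from Lemma 2 can be matched, on average, by a random prefix.

> **Algorithm 1** (one round, with parameter $\eta>0$).
>
> 1. For an item $x$ and a rank $j$, let $m_i(x,j)=\min\{1/|A_i|,2/j\}$ if $x\in A_i$, and $0$ otherwise. Put
> $$\mu(x,j)=\inf\Big\{y>0:\ \sum_i\rho_i\frac{m_i(x,j)}{y+\eta\, m_i(x,j)}\le1\Big\}.$$
> 2. For $j=1,\dots,n$, give rank $j$ to an unranked item maximizing $\mu(\cdot,j)$. Name the items by their ranks. Put $m_{ij}=m_i(j,j)$ and $\mu_j=\mu(j,j)$. Put $m'_{ij}=m_{ij}\mu_j/(\mu_j+\eta m_{ij})$, or $0$ if $\mu_j=0$.
> 3. Predict $N\sim P_\mu$. Observe $u$, $v$ and the label of $v$.
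> 4. Update with $Z_i=\sqrt{Z_i'Z_i''}$, where
> $$Z_i'=1+\eta\,u\,(2m_{iu}-m'_{iu}),\qquad Z_i''=\big(1+\eta\, m_{iv}/\mu_v\big)^{\mathbf 1(u<v)-\mathbf 1(v\notin S)}.$$
> If $u=\bot$, take $Z_i'=1$ and $\mathbf 1(u<v)=0$. If $v=\bot$, take $Z_i''=1$.

### 3.3 The Algorithm for Single Feedback

Under single feedback we cannot compare the ranks of $u$ and $v$. Instead we seek bounds on the experts' advantages that split into a recall part and a precision part of small variance. For a distribution $P$ on sets, let $\pi_P(x)=\Pr_{N\sim P}(x\in N)$, and let $\mu_P(x)$ be the probability that a precision item equals $x$.

**Lemma 4.** *Let $\varepsilon\in(0,1]$, let $\{A_i\}_i$ have threshold dimension at most $\theta\le\infty$, and put*
$$\Lambda=\min\big\{2/\varepsilon,\ 1+28\,\theta\lceil\log_2(2/\varepsilon)\rceil\big\}.$$
*For every $\rho$ there are a distribution $P$ and functions $R_i:X\to[0,3]$ and $m_i:X\to[0,1]$ such that*

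- *(P1) $D(A_i)\le\langle q,R_i\rangle-m_i(X\setminus S)$ for every $i$ and every target $S$;*
- *(P2) $\sum_i\rho_im_i=\mu_P$;*
- *(P3) $\sum_x\max_im_i(x)\le\Lambda$;*
- *(P4) $\sum_i\rho_iR_i(x)\le\pi_P(x)+\varepsilon$ for every $x$.*

> **Algorithm 2** (one round, with parameters $\eta,\varepsilon$).
>
> 1. Find $P,R_i,m_i$ as in Lemma 4, and predict $N\sim P$.
> 2. On a recall item $u$, update with $Z_i=1+\eta R_i(u)$.
> 3. On a precision item $v\notin S$, update with $Z_i=(1+\eta\, m_i(v)/\mu_P(v))^{-1}$.
> 4. On any other feedback, take $Z_i=1$.

## 4 General Hypothesis Classes

### 4.1 Impossibility Results

Deep trees prevent learning altogether.

**Theorem 3.** *If $\tau\ge T(1+\lceil\log_28T\rceil)$, then $\mathcal R_T(\mathcal H)\ge T/16$ for arbitrary targets. This holds even if $S_t$ is revealed after each round.*

In the construction, the target is either a fixed core or the next item on a random branch. The comparator contains the core and the branch. To cover the next item, the learner must include so many candidates that it loses its precision on the core.

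Long chains slow learning down.

**Theorem 4.** *If $L=\infty$, then $\mathcal R_T(\mathcal H)\ge T^{2/3}/128$ under single feedback, even for i.i.d. targets.*

Here about $T^{1/3}$ nested sets of very different sizes act as the arms of a bandit problem. Recall feedback says almost nothing about which is best, and predictions outside the class do not help.

We also need two basic bounds. The second is essentially Theorem 3 of Cohen et al. (2026).

**Proposition 2.** *In all four settings, $\mathcal R_T(\mathcal H)\ge\sqrt T/32$. If $d=\infty$, then $\mathcal R_T(\mathcal H)\ge T/6$.*

### 4.2 Classes with Finite Tree Dimension are Learnable

**Theorem 5.** *Let $\tau<\infty$ and $\Gamma=d(\tau+1)(\tau+\log T)+\log(1/\delta)$. For arbitrary targets, there are learners that achieve, with probability at least $1-\delta$,*
$$
\mathrm{Reg}_T=O(\sqrt{\Gamma T})\ \text{ under paired feedback},\qquad
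\mathrm{Reg}_T=O(\Gamma^{1/3}T^{2/3})\ \text{ under single feedback}.
$$

When $L=\infty$, no small family of experts predicts every hypothesis exactly on every sequence of items. By Lemma 1 we need less. An expert only has to cover most observed items of the comparator while adding few items outside it. The following object does the covering.

**Definition 3 (List rule).** A *$(w,k)$-list rule* for a family $\mathcal F\subseteq2^U$ assigns a set $W(\cdot)\subseteq U$ of size at most $w$ to each sequence of fewer than $k$ items. It must have the property that no member of $\mathcal F$ contains items $x_1,\dots,x_k$ with $x_i\notin W(x_1,\dots,x_{i-1})$ for all $i$.

Suppose items of one member arrive in any order, and we append an item to the sequence whenever the current list misses it. Then fewer than $k$ items are missed.

**Lemma 5.** *Let $U$ be finite and $\mathcal F\subseteq 2^U$. For $\beta\in(0,1]$, put $\gamma(\beta)=\beta^2/(46d)$.*

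1. *If $\mathcal F$ has VC dimension at most $d$ and its members have size at most $\gamma(\beta)|U|$, then it has a $(\beta|U|,2d)$-list rule.*
2. *If $\mathcal F$ has tree dimension at most $\tau$ and its members have size at most $s$, where $s>0$, then it has a $(2\cdot4^{\tau+1}s,\ \tau+1)$-list rule.*

In part 2 the list size does not depend on $|U|$. The proof of part 1 uses a counting argument in the style of Matoušek (2004). Goel et al. (2023) use a related induction over tuples for prediction with abstentions.

In the next definition, an expert is a map from past recall feedback to a subset of $X$.

**Definition 4 (Tracking).** A nonempty family $\mathcal E$ of experts *tracks $\mathcal H_{|X}$ with $M$ misses* if the following holds for each nonempty $h\in\mathcal H_{|X}$. There is an auxiliary expert, which may depend on $h$, whose outputs $Q_1,\dots,Q_T$ satisfy three conditions on every feedback sequence. Call round $t$ a *miss* if a recall item $u_t\in h\setminus Q_t$ is observed.

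- (T1) There are at most $M$ misses, and $Q_t$ changes only after a miss.
- (T2) $|Q_t\setminus h|\le2|h|/T$ for all $t$.
- (T3) Some member of $\mathcal E$ outputs $Q_t$ in all rounds with $|Q_t|>|h|/T$.

Let $\mathcal E'$ consist of all experts obtained from a member of $\mathcal E$ by switching between its output and $\emptyset$ at most $M$ times, at prescribed rounds. Then $|\mathcal E'|\le2T^M|\mathcal E|$.

**Lemma 6.** *Suppose $\mathcal E$ tracks $\mathcal H_{|X}$ with $M$ misses, and fix $h\in\mathcal H_{|X}$. With probability at least $1-\delta$, some member of $\mathcal E'$ has total advantage at least $\sum_tD_t(h)-8(M+\ln(1/\delta))-3$.*

The auxiliary expert for Theorem 5 has two stages.

- In the first stage, it collects a few recall items that determine $|h|$ up to a polynomial factor. Until these items have appeared, $h$ has little advantage over $\emptyset$.
- In the second stage, part 2 of Lemma 5 confines the observed items of $h$ to a list whose size is a bounded multiple of $|h|$. Inside this list, a finite cover approximates $h$, and part 1 catches the items that the approximation omits.

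### 4.3 Faster Rates from Standard Online Learning

When $L<\infty$, a mistake-bounded classifier can do the tracking. To apply part 3 of Theorem 2, we must also keep the threshold dimension of its predictions small. We do this by a local consistency check, as in Chase and Freitag (2020) and Ghazi et al. (2021).

**Theorem 6.** *Let $L<\infty$. For arbitrary targets and single feedback, there is a learner that achieves, with probability at least $1-\delta$,*
$$\mathrm{Reg}_T=O\Big(\sqrt{\theta\,T\log T\,\big(L\log T+\log(1/\delta)\big)}\Big).$$

### 4.4 I.I.D. Targets

**Theorem 7.** *For i.i.d. targets, $\mathcal R_T(\mathcal H)=O(\sqrt{dT\log T})$ under paired feedback, and $\mathcal R_T(\mathcal H)=O(T^{2/3}(d\log T)^{1/3})$ under single feedback.*

For a fixed target, repeating each prediction $O(\log T)$ times simulates paired feedback (Cohen et al., 2026). Theorem 7 therefore gives regret $\widetilde O(\sqrt{dT})$ in their original model.

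*Proof of Theorem 1.* A learner with paired feedback can simulate single feedback, and a guarantee for arbitrary targets implies one for i.i.d. targets. By Proposition 1, the four columns of Table 1 partition the classes. Taking $\delta=1/T$ turns the high-probability bounds into bounds in expectation.

The sublinear upper bounds in the first three columns follow from Theorems 6, 5 and 7, respectively. The $T^{2/3}$ lower bounds follow from Theorem 4, and the linear lower bounds in the third column follow from Theorem 3. Proposition 2 supplies the remaining lower bounds. ∎

## 5 Discussion

With arbitrary targets and single feedback, two configurations determine the regret exponent. Arbitrarily long chains raise it from $1/2$ to $2/3$, and arbitrarily deep trees raise it to $1$. Paired feedback removes the first obstruction, while even full information does not remove the second. Several questions remain.

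**Dependence on the dimensions.** We have not determined the optimal dependence on $d$, $\tau$, $L$ and $\theta$, or the exact logarithmic factors.

**Adaptive targets.** Theorem 2 allows adaptively chosen targets. The proofs of Theorems 5 and 6 also allow them, for each comparator fixed in advance. We do not know whether the classification persists when the comparator may depend on the realized feedback.

**Infinite classes with side information.** Section 4 uses one fixed available set. A characterization for infinite classes of set-valued functions, or for changing available sets, is not covered here.

**Computation.** Our expert families can be very large. It would be useful to have efficient algorithms for concrete classes such as unions of intervals.

## Appendix A. Proofs for Section 2

### A.1 Proof of Proposition 1

(1) Given a tree of depth $k$, query $x_{\omega1}$ after the answer string $\omega$. This is a shattered Littlestone tree, so $\tau\le L$. A shattered set of $2^{k+1}-2$ items yields a tree of depth $k$, so $d<2^{\tau+2}$ when $\tau$ is finite.

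(2) Intervals have $\theta=\infty$, and hence $L=\infty$. Choose $a$ with $2^a>2k$, and suppose there is a tree of depth $(k+1)a$. Keep only the items whose depth is a multiple of $a$, and order them along the line.

Descend $a$ levels at a time, always choosing an item that is not adjacent in this order to an earlier choice. This is possible because at most $2k$ of the $2^a$ candidates are excluded. Among the kept items, the hypothesis of the final leaf contains exactly the $k+1$ chosen ones. It therefore needs $k+1$ intervals, a contradiction.

(3) Let $[a_\omega,b_\omega]\subseteq[0,1]$ be the dyadic interval of $\omega$, and let $z$ be the midpoint of the interval of a leaf $\sigma$. Then $\omega$ is a prefix of $\sigma$ exactly when $a_\omega\le z\le b_\omega$.

This says that $(a_\omega,b_\omega)$ lies in the rectangle $[0,z]\times[z,1]$. It also says that $(a_\omega+b_\omega,\ a_\omega b_\omega)$ lies in the halfplane $\{y:z^2-zy_1+y_2\le0\}$.

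Finally, the branches of the infinite binary tree shatter no pair of nodes. No branch contains two incomparable nodes, or a node without its ancestors. ∎

## Appendix B. Proofs for Section 3

Put $F(B)=|B|D(B)=|B|q(B)-|B\setminus S|$. For $x\notin B$,
$$
F(B\cup\{x\})-F(B)=(|B|+1)q(x)+q(B)-\mathbf 1(x\notin S)\ \le\ 2(|B|+1)q(x).\tag{1}
$$
The inequality follows from $q(B)\le1$ when $x\notin S$, and from $q(B)\le|B|q(x)$ when $x\in S$.

### B.1 Proof of Lemma 1

Let $C=N\cap h$. Adding the items of $h\setminus C$ one at a time and using (1) gives
$$F(h)\le F(C)+2|h|\,q(h\setminus N).$$
It remains to show that $F(C)\le|C|D(N)+|N\setminus h|$. This is clear if $C=\emptyset$. Otherwise $q(C)\le q(N)$ and $p(N)\ge p(C)|C|/|N|$, so
$$D(C)-D(N)\le1-\frac{|C|}{|N|}=\frac{|N\setminus h|}{|N|}.$$
Multiply by $|C|\le|N|$. ∎

### B.2 Proof of Lemma 2

(1) The probabilities of the nonempty prefixes sum to $\sum_j\mu_j\le1$. The precision item equals $j$ with probability $\sum_{k\ge j}(\mu_k-\mu_{k+1})=\mu_j$. The prediction contains $j$ with probability
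$$\sum_{k\ge j}k(\mu_k-\mu_{k+1})=j\mu_j+\sum_{k>j}\mu_k.$$
Multiply by $w_j$ and sum over $j$.

(2) We may assume $A\ne\emptyset$. By the identity in (1),
$$
D(A)=\sum_{j\in A}\frac{|A\cap[j]|\,q_j+q(A\cap[j-1])-\mathbf 1(j\notin S)}{|A|}.
$$
We compare term by term. If $m_j=1/|A|$, use $|A\cap[j]|\le j$. Otherwise there are two cases. If $j\in S$, the term is at most $2q_j$ by (1). If $j\notin S$, its numerator is $q(A\cap[j-1])-1\le0$, so replacing $1/|A|$ by $m_j$ can only increase it. ∎

### B.3 Proof of Lemma 3

Since $1+x\le e^x$, the running products
$$
\prod_t Z_{t,i}^{-1}\,e^{\lambda(D_t(A_{t,i})-\kappa)}
\qquad\text{and}\qquad
\prod_t\Big(\sum_k\rho_{t,k}Z_{t,k}\Big)e^{-\lambda(D_t(P_t)+\kappa)}
$$
are nonnegative supermartingales starting at $1$. By Markov's inequality, with probability at least $1-2\delta/3$, the first ends at most $3K/\delta$ for every $i$ and the second ends at most $3/\delta$.

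The update rule gives
$$\prod_t\sum_k\rho_{t,k}Z_{t,k}=\frac1K\sum_k\prod_tZ_{t,k}\ge\frac1K\prod_tZ_{t,i}.$$
Multiplying the two bounds and taking logarithms, we obtain for every $i$
$$
\sum_t\big(D_t(A_{t,i})-D_t(P_t)\big)\le2\kappa T+2\ell/\lambda .
$$
By the Azuma–Hoeffding inequality, $\sum_t(D_t(P_t)-D_t(N_t))\le\sqrt{2T\ell}$ with probability at least $1-\delta/3$. ∎

### B.4 Proof of Lemma 4

The tuples $(P,(R_i,m_i)_i)$ satisfying (P1)–(P3) form a compact convex set. By the minimax theorem, it suffices to find, for each probability vector $w$ on $X$, one such tuple with
$$
\Big\langle w,\ \sum_i\rho_iR_i-\pi_P\Big\rangle\le\varepsilon.\tag{2}
$$

**Construction.** For $B\subseteq X$ and $x\notin B$, let $m_i(x,B)=0$ if $x\notin A_i$, and otherwise let
$$
m_i(x,B)=\min\Big\{\frac1{|A_i|},\ \frac{2w(x)}{(|B|+1)w(x)+w(B\setminus A_i)+\varepsilon}\Big\}.
$$
Starting from $B=\emptyset$, repeatedly append an item $x\notin B$ that maximizes $\sum_i\rho_im_i(x,B)$. Name the items $1,\dots,n$ in this order. Put $m_i(j)=m_i(j,[j-1])$ and $\mu_j=\sum_i\rho_im_i(j)$.

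Each $m_i(x,B)$ is nonincreasing in $B$, so the greedy choice makes $\mu_j$ nonincreasing in $j$. Also $m_i(X)\le1$, so $\sum_j\mu_j\le1$. Take $P=P_\mu$. Then (P2) holds by Lemma 2(1).

For $j\in A_i$, let $b_{ij}$ be the coefficient in Lemma 2(2), and put
$$R_i(j)=b_{ij}+\sum_{k>j}m_i(k).$$
Put $R_i=0$ outside $A_i$. Since $m_i(j)\le2/j$, we have $R_i\le3$. Lemma 2(2) is exactly (P1).

For $j\in A_i$ we have
$$b_{ij}w_j\le m_i(j)\big(jw_j+w([j-1]\setminus A_i)+\varepsilon\big).$$
This is immediate if $m_i(j)=1/|A_i|$, and it is an equality otherwise. Therefore
$$
\langle w,R_i\rangle=\sum_{j\in A_i}\big[b_{ij}w_j+m_i(j)\,w(A_i\cap[j-1])\big]\le\sum_jm_i(j)\big(jw_j+w([j-1])\big)+\varepsilon .
$$
Averaging over $\rho$ and applying Lemma 2(1) gives (2).

**Proof of (P3).** Let $c_j=\max_im_i(j)$, and ignore indices with $c_j=0$. Let $A^j$ be the set of an expert attaining this maximum, so that $j\in A^j$. Put $s_j=w([j-1]\setminus A^j)$. By construction,
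$$
c_j\le1/|A^j|,\qquad c_j\le2/j,\qquad c_j(s_j+\varepsilon)\le2w_j .\tag{3}
$$
The last inequality gives $\sum_jc_j\le2/\varepsilon$.

For the other bound, the indices with $w_j/c_j\ge1$ contribute at most $1$ to $\sum_j c_j$. The remaining ratios lie in $[\varepsilon/2,1)$. Split their indices into $\lceil\log_2(2/\varepsilon)\rceil$ groups, each of the form $G=\{j:z\le w_j/c_j<2z\}$. It suffices to show that $\sum_{j\in G}c_j\le28\theta$.

For distinct $j,k\in G$, draw an arc from $j$ to $k$ in each of the following cases:

1. $k<j$ and $k\notin A^j$;
2. $k<j$ and $c_k\le c_j$;
3. $k\in A^j$ and $c_k\le c_j$.

Fix $j$. By (3), the sum of $c_k$ over its arcs is at most $s_j/z\le4$ in the first case, $jc_j\le2$ in the second, and $|A^j|c_j\le1$ in the third. The total is at most $7$.

Select each $j\in G$ independently with probability $c_j/14$. Then discard every selected index that has an arc to another selected index. Index $j$ survives with probability at least $c_j/28$. Hence some set $I\subseteq G$ spans no arc and has $|I|\ge\sum_{j\in G}c_j/28$.

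Let $k<j$ lie in $I$. Since there is no arc from $j$ to $k$, we have $k\in A^j$ and $c_k>c_j$. Since there is no arc of the third kind from $k$ to $j$, it follows that $j\notin A^k$. Thus, for all $a,b\in I$, we have $a\in A^b$ if and only if $a\le b$. This gives $|I|\le\theta$. ∎

### B.5 Proof of Theorem 2

We may assume $\ell\le T$, since the regret is at most $T$. We use $1/(1+y)\le1-y+y^2$ for $y\ge0$.

**Paired feedback.** The sum in step 1 of Algorithm 1 is continuous and nonincreasing in $y>0$, and nondecreasing in each $m_i(x,j)$. Thus $\mu(x,j)$ is nonincreasing in $j$, and the greedy order gives $\mu_1\ge\dots\ge\mu_n$.

Put $\bar m_j=\sum_i\rho_im_{ij}$. We claim that
$$
\sum_i\rho_im'_{ij}=\mu_j,\qquad \mu_j\le\bar m_j\le\mu_j+2\eta/j.\tag{4}
$$
The equality is trivial if $\mu_j=0$. Otherwise it holds because the sum in step 1 equals $1$ at $y=\mu_j$. The first inequality follows from $m'_{ij}\le m_{ij}$. For the second, every $y>\mu_j$ satisfies $\bar m_j/(y+2\eta/j)\le1$. In particular $\sum_j\mu_j\le1$, so $P_\mu$ is defined.

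Put
$$a_j=\mathbf 1(j\in S)\,q([j-1]),\qquad e_j=\mathbf 1(j\notin S)\big(1-q([j-1])\big).$$
Given $v=j$, the exponent in $Z_i''$ is $+1$ with probability $a_j$ and $-1$ with probability $e_j$. Also $a_j\le jq_j$. Lemma 2, in which now $b_j=jm_{ij}$ in both cases, gives
$$
D(A_i)\le\sum_jm_{ij}(jq_j+a_j-e_j),\qquad D(P_\mu)=\sum_j\mu_j(jq_j+a_j-e_j).\tag{5}
$$

We have $0\le j(2m_{ij}-m'_{ij})\le4$. When $\mu_j>0$, we also have $(1+\eta m_{ij}/\mu_j)^{-1}=1-\eta m'_{ij}/\mu_j$. Hence
$$
\mathbb E[1/Z_i']\le1-\eta\sum_j(2m_{ij}-m'_{ij})jq_j+16\eta^2,\qquad
\mathbb E[1/Z_i'']\le1-\eta\sum_j(m'_{ij}a_j-m_{ij}e_j).
$$
Now use $1/Z_i\le(1/Z'_i+1/Z''_i)/2$, the inequality $(m_{ij}-m'_{ij})(jq_j-a_j)\ge0$, and (5). This gives
$$\mathbb E[1/Z_i]\le1-\tfrac\eta2D(A_i)+8\eta^2 .$$

Next, by (4) and $a_j\le jq_j$,
$$
\mathbb E\sum_i\rho_iZ_i'=1+\eta\sum_j(2\bar m_j-\mu_j)jq_j\le1+\eta\sum_j\mu_jjq_j+4\eta^2,
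$$
$$
\mathbb E\sum_i\rho_iZ_i''\le1+\eta\sum_j(\bar m_ja_j-\mu_je_j)\le1+\eta\sum_j\mu_j(a_j-e_j)+2\eta^2 .
$$
Since $Z_i\le(Z_i'+Z_i'')/2$, we get
$$\mathbb E\sum_i\rho_iZ_i\le1+\tfrac\eta2D(P_\mu)+3\eta^2.$$
Lemma 3 applies with $\lambda=\eta/2$ and $\kappa=16\eta$. Taking $\eta=\sqrt{\ell/T}$ proves part 1.

**Single feedback.** For Algorithm 2, (P1) gives
$$
\mathbb E[1/Z_i]\le1-\tfrac\eta2\langle q,R_i\rangle+\tfrac92\eta^2+\tfrac\eta2m_i(X\setminus S)\le1-\tfrac\eta2\big(D(A_i)-9\eta\big).
$$
Note that $D(P)=\langle q,\pi_P\rangle-\mu_P(X\setminus S)$. By (P2) and (P4),
$$
\mathbb E\sum_i\rho_iZ_i\le1+\frac\eta2\big(D(P)+\varepsilon\big)+\frac{\eta^2}2\sum_{x:\,\mu_P(x)>0}\frac{\sum_i\rho_im_i(x)^2}{\mu_P(x)} .
$$
The last sum is at most $\Lambda$ by (P2) and (P3). So Lemma 3 applies with $\lambda=\eta/2$ and $\kappa=\varepsilon+\eta(\Lambda+9)$.

For part 2, take $\varepsilon=(\ell/T)^{1/3}$ and $\eta=\varepsilon^2$, and use $\Lambda\le2/\varepsilon$. For part 3, take $\varepsilon=1/T$ and $\eta=\sqrt{\ell/(T(\Lambda+9))}$, and use $\Lambda=O(\theta\log T)$. ∎

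## Appendix C. Proofs for Section 4

We use four standard facts. The first three concern a class of VC dimension at most $d$, where $d\geq 1$.

- **Sauer's lemma.** It has at most $(en/d)^d$ traces on $n\ge d$ items.
- **Covers** (Haussler, 1995). For a finite set $U$ and $\gamma\in(0,1]$, it has a subclass of size at most $e(d+1)(2e/\gamma)^d$ such that every member differs from some member of the subclass on at most $\gamma|U|$ items of $U$.
- **Nets** (Blumer et al., 1989). With probability at least $1-\delta$, an i.i.d. sample of size $O((d\log(2/\xi)+\log(1/\delta))/\xi)$ meets every member of probability greater than $\xi$.
- **Mistake bound** (Littlestone, 1988). The deterministic Standard Optimal Algorithm (SOA) makes at most $L$ mistakes on any sequence labeled by a member of $\mathcal H$.

### C.1 Proof of Theorem 3

Let $a=\lceil\log_28T\rceil$ and $b=2^a$, and take a tree of depth $T+aT$. Let $C=\{x_{0^j}:1\le j\le T\}$. Let $X$ consist of $C$ and all items $x_{0^T\omega}$ with $|\omega|\in\{a,2a,\dots,Ta\}$.

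Draw independent uniform strings $\omega_1,\dots,\omega_T\in\{0,1\}^a$, and put $y_t=x_{0^T\omega_1\cdots\omega_t}$. By an independent fair coin, let $S_t$ be either $C$ or $\{y_t\}$.

The set $h=C\cup\{y_1,\dots,y_T\}$ belongs to $\mathcal H_{|X}$. Its advantage is $1/2$ on the target $C$ and is nonnegative on $\{y_t\}$. So $\mathbb E D_t(h)\ge1/4$.

Condition on all earlier strings and rounds, and on $N_t=N$ with $|N|=n\ge1$. The item $y_t$ is still uniform on $b$ candidates. Summing the recall and precision terms for the two possible targets gives
$$
2\,\mathbb E D_t(N)\le1+\min\{1,T/n\}+\min\{1,n/b\}+\frac1b-2\le\frac{T+1}b\le\frac14 .
$$
The middle step uses $x+y\le1+xy$ for $x,y\in[0,1]$. Also $D_t(\emptyset)=0$.

The expected regret in $D$ is therefore at least $T/8$. Some fixed target sequence attains this average, which gives regret at least $T/16$ in $g$. ∎

### C.2 Proof of Theorem 4

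Let $k=\lceil T^{1/3}\rceil$, $n=4k$ and $\zeta=1/(100nT)$. Since $\theta=\infty$, there are arbitrarily large ordered sets $X$ whose nonempty prefixes all lie in $\mathcal H_{|X}$. Choose one that splits into consecutive blocks $B_1,\dots,B_n$ of positive even size with
$$|A_{j-1}|\le\zeta^2|B_j|,\qquad\text{where } A_j=B_1\cup\dots\cup B_j .$$

**The target distributions.** In *world $i$*, where $k<i\le3k$, each target is drawn as follows. Pick $J$ uniformly from $[n]$. If $J=i$, the target is $A_J$. Otherwise it is $A_{J-1}$ together with a uniformly random half of $B_J$. In *world $0$* the second rule is always used.

In world $i$, an item of $B_j$ lies in the target with probability
$$
f_i(j)=\frac{n-j+1/2}{n}+\frac{\mathbf 1(j=i)}{2n}.
$$
Given $J$, the recall item falls in $A_{J-1}$ with probability at most $2\zeta^2$, and is otherwise uniform on $B_J$. In every world, its law is thus within total variation $2\zeta^2$ of $\nu=\frac1n\sum_j\mathrm{Unif}(B_j)$.

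**The value of a prediction.** Fix a world $i\ne0$. The set $A_i$ has recall $1$ when $J\le i$ and precision $1$ when $J\ge i$. Hence $\mathbb ED(A_i)\ge1/n$.

For any nonempty $N$, put $w_i(N)=|N\cap B_i|/|N|$. Let $j$ be the largest index with $|N\cap B_j|\ge\zeta|B_j|$, or $0$ if there is none. Then
$$\mathbb E\,q(N)\le j/n+\zeta+2\zeta^2.$$
The blocks before $B_j$ make up at most a $\zeta$ fraction of $N$, so
$$\mathbb E\,p(N)\le\frac{n-j+1/2}{n}+\frac{w_i(N)}{2n}+\zeta.$$
Combining these bounds,
$$
\mathbb E\big[D(A_i)-D(N)\big]\ge\frac{1-w_i(N)}{2n}-4\zeta .\tag{6}
$$
This also holds for $N=\emptyset$, with $w_i(\emptyset)=0$.

**The information available.** Fix a learner and let $V_i=\sum_tw_i(N_t)$. Let $\mathbb P_i$ be the law of the interaction in world $i$, modified so that recall items are drawn from $\nu$. Each round shows only one type of feedback about a fresh target. Hence $\mathbb P_i$ is within total variation $2\zeta^2T$ of the true law.

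Since $\sum_iV_i\le T$, some $i\in(k,3k]$ has $\mathbb E_{\mathbb P_0}V_i\le T/(2k)$. The laws $\mathbb P_0$ and $\mathbb P_i$ differ only in the labels of precision items in $B_i$. We have $f_i(i)\in[1/4,3/4]$ and
$$\mathrm{KL}(\mathrm{Ber}(x)\,\|\,\mathrm{Ber}(y))\le\frac{(x-y)^2}{y(1-y)},$$
so each such label contributes at most $1/(12k^2)$. By the chain rule,
$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac12\cdot\frac T{2k}\cdot\frac1{12k^2}\le\frac1{48}.
$$
By Pinsker's inequality, the true expectation of $V_i$ in world $i$ is at most $T(1/2+0.11+2\zeta^2T)\le2T/3$.

By (6), the expected regret in $D$ is at least $T/(6n)-4\zeta T\ge T/(8n)$. The regret in $g$ is therefore at least $T/(64k)\ge T^{2/3}/128$. ∎

### C.3 Proof of Proposition 2

Let $X=\{x\}$, where two hypotheses disagree on $x$. Put $\Delta=1/(8\sqrt T)$ and choose a random sign once. Let each target independently be $\{x\}$ with probability $1/2\pm\Delta$, and $\emptyset$ otherwise.

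The sign determines which of the two predictions is better, and their expected rewards differ by $\Delta$. By Pinsker's inequality, the two laws of the target sequence are within total variation $1/2$. In each round the learner therefore makes the worse prediction with probability at least $1/4$. Its regret is at least $T\Delta/4=\sqrt T/32$.

Now suppose $d=\infty$. Let $X$ be a shattered set split into $12T$ pairs. Let a fixed target $S$ contain one uniformly random item of each pair, so that $S\in\mathcal H_{|X}$ and $D(S)=1$.

The feedback touches at most $2T$ pairs, and the other pairs remain uniform. Conditionally on the past and $N_t$, we thus have $\mathbb E|N_t\cap S|\le|N_t|/2+T$. If $|N_t|\le6T$, the expected recall is at most $1/3$. Otherwise the expected precision is at most $2/3$. In both cases $\mathbb ED(N_t)\le2/3$, which gives regret at least $T/6$. ∎

### C.4 Proof of Lemma 5

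We may assume $U\neq\emptyset$. Fix $w$ and $k$. Call a sequence of $k$ items *good* if some member of $\mathcal F$ contains all its items. Call a shorter sequence good if it has more than $w$ good one-item extensions.

Suppose the empty sequence is not good. Assign to each short sequence that is not good the items that extend it to a good one, and assign $\emptyset$ to the other short sequences. A sequence that avoids its list at every step never becomes good. This is a $(w,k)$-list rule. In each part it therefore suffices to assume that the empty sequence is good and reach a contradiction.

(1) Here $w=\beta|U|$ and $k=2d$. Let $\alpha$ be the probability that $k$ independent uniform items lie in a common member of $\mathcal F$. Since the empty sequence is good, $\alpha>\beta^{2d}$.

Draw $n=\lceil22d/\beta^2\rceil$ independent uniform items $y_1,\dots,y_n$. Note that $n\gamma(\beta)\le1/2$. Fix $I\subseteq[n]$ of size $k$. With probability $\alpha$, the items indexed by $I$ lie in some member $B$, which we choose as a function of these items. Given this, with probability at least $1/2$ no other $y_i$ lies in $B$.

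So, with probability at least $\alpha/2$, the set $I$ has the form $\{i:y_i\in B\}$ with $B\in\mathcal F$. By Sauer's lemma there are at most $(en/d)^d$ sets of this form. Hence
$$
\alpha\le\frac{2(en/d)^d}{\binom n{2d}}\le2\Big(\frac{4ed}n\Big)^d\le\Big(\frac{8ed}n\Big)^d\le\beta^{2d},
$$
a contradiction.

(2) Here $k=\tau+1$ and $w=2\cdot4^ks$. Label the binary tree of depth $k$ from the top down. Using fresh randomness, choose $x_\omega$ uniformly among the items that extend the sequence on its proper ancestors to a good sequence. For each leaf $\sigma$, let $h_\sigma$ be the first member of $\mathcal F$, in a fixed order, that contains the items on its branch.

Suppose $\omega$ is not a prefix of $\sigma$. Condition on all labels outside the subtree rooted at $\omega$. Then $h_\sigma$ is determined, while $x_\omega$ is uniform on more than $w$ items. So $\Pr(x_\omega\in h_\sigma)<s/w$.

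There are fewer than $2\cdot4^k$ such pairs $(\omega,\sigma)$. With positive probability none of these events occurs, and we obtain a tree of depth $\tau+1$. This is a contradiction. ∎

### C.5 Proof of Lemma 6

If $h=\emptyset$, use the expert that always outputs $\emptyset$. Otherwise, Lemma 1 and (T2) give
$$
D_t(h)\le\alpha_tD_t(Q_t)+2q_t(h\setminus Q_t)+2/T,\qquad\alpha_t=|Q_t\cap h|/|h|\in[0,1].\tag{7}
$$

The misses split time into at most $M+1$ intervals. On each of them $Q_t$ and $\alpha_t$ are constant. Take the expert from (T3). Keep its output on those intervals where $|Q_t|>|h|/T$ and the sum of $D_t(Q_t)$ over the interval is positive. Replace its output by $\emptyset$ on the other intervals.

The result belongs to $\mathcal E'$. Its total advantage is at least $\sum_t\alpha_tD_t(Q_t)-1$, because $\alpha_t\le1/T$ whenever $|Q_t|\le|h|/T$.

Let $Y_t$ indicate a miss in round $t$, and let $\pi_t$ be its probability given the past and $S_t$. Then $\pi_t\ge q_t(h\setminus Q_t)/2$. The conditional expectation of $e^{-Y_t}$ is at most $e^{-\pi_t/2}$, so $\exp(\sum_t(\pi_t/2-Y_t))$ has expectation at most $1$. By Markov's inequality and (T1), with probability at least $1-\delta$,
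$$\sum_tq_t(h\setminus Q_t)\le4\big(M+\ln(1/\delta)\big).$$
Summing (7) over $t$ completes the proof. ∎

### C.6 Proof of Theorem 5

We may assume $\Gamma\le T$. Put
$$\gamma_0=\gamma(1/T),\qquad \beta=\frac{\gamma_0}{2\cdot4^{\tau+1}T}.$$
Fix in advance one list rule for each application of Lemma 5. For each $U\subseteq X$, also fix a $\gamma(\beta)$-cover $\mathcal C_U\subseteq\mathcal H_{|U}$ of the size given by Haussler's bound. Since $\log d=O(\tau+1)$, we have
$$\log|\mathcal C_U|=O(d(\tau+\log T)).$$
Fix a nonempty $h\in\mathcal H_{|X}$. We define its auxiliary expert.

**Stage 1.** Apply Lemma 5(1), with universe $h$ and parameter $1/T$, to the family
$$\{h'\cap h:\ h'\in\mathcal H_{|X},\ |h'|\le\gamma_0|h|\}.$$
Let $Q_t$ be the list assigned to the sequence of items missed so far. Then $Q_t\subseteq h$ and $|Q_t|\le|h|/T$.

The stage ends at the $2d$-th miss, if there is one. Let $s_0$ be the least size of a member of $\mathcal H_{|X}$ that contains these $2d$ missed items. By the definition of a list rule, $s_0>\gamma_0|h|$. Since $h$ contains the items, $s_0\le|h|$. Thus $s=s_0/\gamma_0$ satisfies
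$$|h|<s\le|h|/\gamma_0 .$$

**Stage 2.** Start the *outer* list rule given by Lemma 5(2) for $\{h'\in\mathcal H_{|X}:|h'|\le s\}$. This family contains $h$. The current outer list $U$ always satisfies $\beta|U|\le|h|/T$.

For each new outer list $U$, choose $C\in\mathcal C_U$ with $|C\triangle(h\cap U)|\le\gamma(\beta)|U|$. Then start the *inner* list rule given by Lemma 5(1), with universe $U$ and parameter $\beta$, for the family
$$
\big\{(h'\cap U)\setminus C:\ h'\in\mathcal H_{|X},\ |(h'\cap U)\setminus C|\le\gamma(\beta)|U|\big\}.
$$
This family consists of traces on $U\setminus C$, so its VC dimension is at most $d$. It contains $(h\cap U)\setminus C$.

If $W$ is the current inner list, output $Q_t=C\cup W$. Then
$$|Q_t\setminus h|\le\gamma(\beta)|U|+\beta|U|\le2|h|/T .$$
A missed item outside $U$ is appended to the outer sequence. This happens at most $\tau$ times. A missed item inside $U$ lies in $(h\cap U)\setminus C$ and outside $W$, and is appended to the inner sequence. This happens at most $2d-1$ times for each outer list.

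Hence (T1) and (T2) hold with $M=2d(\tau+2)$.

**The expert family.** A member of $\mathcal E$ is specified by a set of at most $M$ rounds and by $\tau+1$ indices into covers. It treats the specified rounds as the misses and outputs $\emptyset$ through the $2d$-th of them. It then computes $s$ from the recall items of those $2d$ rounds and runs Stage 2, using its indices to choose the sets $C$. If a step is undefined, it outputs $\emptyset$ from then on.

None of this requires knowledge of $h$. The correct rounds and indices reproduce $Q_t$ throughout Stage 2, so (T3) holds. Moreover,
$$\log|\mathcal E'|=O\big(d(\tau+1)(\tau+\log T)\big).$$

Run the learner of part 1 or part 2 of Theorem 2 on $\mathcal E'$. Apply Lemma 6 to a best hypothesis for the target sequence, which is fixed before play. Use failure probability $\delta/2$ in each. The additional regret is $O(\Gamma)$, and it is absorbed because $\Gamma\le T$. ∎

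### C.7 Proof of Theorem 6

We may assume $L,\theta,\log(1/\delta)\le T$. Call $N\subseteq X$ *consistent* if, on every set of at most $\theta+1$ items, it agrees with some hypothesis. The consistent sets have threshold dimension at most $\theta$. Indeed, a threshold pattern on $\theta+1$ items would also be realized by $\mathcal H$.

For each $N\subseteq X$, fix a *test set* made of two parts. The first is a net of $O(dT\log T)$ items that meets every set $N\setminus h'$, for $h'\in\mathcal H$, of size greater than $|N|/(2T)$. The second is present only if $N$ is inconsistent. It consists of at most $\theta+1$ items on which $N$ agrees with no hypothesis.

The auxiliary expert for $h$ runs the SOA. Let $N$ be the set of available items that the SOA currently labels positive. As long as $N$ disagrees with $h$ on an item of its test set, feed that item to the SOA with the correct label. When no such item remains, output $Q_t=N$. After a miss, feed $(u_t,1)$ and repeat the testing.

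Every item fed is a mistake of the SOA, so at most $L$ items are fed in total. This gives (T1) with $M=L$.

When testing stops, $N$ is consistent and $|N\setminus h|\le|N|/(2T)$. The latter implies $|N|\le2|h|$, and hence $|N\setminus h|\le|h|/T$. This gives (T2).

A member of $\mathcal E$ is specified by at most $L$ instructions. Each names a time, and either the latest recall item or an index into the current test set. At that time the expert feeds the named item with the label opposite to the SOA's prediction. It outputs the SOA's set if that set is consistent and all instructions so far were defined. Otherwise it outputs $\emptyset$.

Condition (T3) holds, and $\log|\mathcal E'|=O(L\log T)$. Every output of $\mathcal E'$ is consistent or empty, and the empty set occurs in no threshold pattern. Part 3 of Theorem 2 and Lemma 6 now give the result. ∎

### C.8 Proof of Theorem 7

Let $n=\lceil\sqrt{dT\log T}\rceil$. We may assume $n\le T/2$. Predict $\emptyset$ for $n$ rounds, and let $Y$ be the set of recall items observed. Put $\bar q=\mathbb E\,q_t$. Each round independently reveals the recall item $x$ with probability $\bar q(x)$ under paired feedback, and $\bar q(x)/2$ under single feedback.

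Differences of two hypotheses form a class of VC dimension $O(d)$. By the net bound, with probability at least $1-1/T$, any $h,h'\in\mathcal H_{|X}$ with the same trace on $Y$ satisfy
$$\bar q(h\setminus h')\le\xi,\qquad \xi=O(d\log T/n).$$

Group the members of $\mathcal H_{|X}$ by their trace on $Y$. In each group, choose a smallest member $U$ and a subclass that is a $(1/T)$-cover of the group on $U$. The experts are the constant sets $h'\cap U$, for $h'$ in these covers, together with $\emptyset$. Their number $K$ satisfies $\log K=O(d\log T)$.

Let $h$ be a nonempty member of a group, let $h'$ cover it, and put $N=h'\cap U$. Then $|N\setminus h|\le|U|/T\le|h|/T$. On the event above,
$$\bar q(h\setminus N)\le\bar q(h\setminus h')+\bar q(h\setminus U)\le2\xi.$$
Taking expectations over a fresh target in Lemma 1 gives
$$
\mathbb ED(h)\le\max\{0,\mathbb ED(N)\}+4\xi+1/T .
$$

Run the learner of part 1 or part 2 of Theorem 2 on the remaining rounds, with $\delta=1/T$. The expected regret exceeds the bound of that theorem by $O(n+T\xi)=O(\sqrt{dT\log T})$. Since $d\log T\le T$, this proves both bounds. ∎
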